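# An Approximation Scheme for Learning a Group DRO Neuron

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider fitting a single neuron to $K$ groups of data with adversarial labels, when the groups are reweighted in the worst way subject to an $f$-divergence penalty. Cao, Li, Karmalkar and Diakonikolas obtain error $C\cdot\mathrm{OPT_m}+\epsilon$ under the worst-case mixture of the optimal neuron. Here $C$ is a large constant and $\mathrm{OPT_m}$ is that neuron's loss on its worst group. We obtain $(1+\eta)\mathrm{OPT}+\epsilon$ for every fixed $\eta>0$, where $\mathrm{OPT}\le\mathrm{OPT_m}$ is its loss under the mixture itself. The running time is polynomial in the dimension, $1/\epsilon$ and $K$. The factor $1+\eta$ also holds for the worst-group risk and the $\chi^2$-penalized risk. The output is a neuron when each group's covariates are log-concave or are a bounded linear image of a sub-exponential product distribution. For general sub-exponential covariates the learner is improper, and we show that this is necessary under the Exponential Time Hypothesis. For the KL-penalized risk we obtain the factor $1+\eta\log K/\log\log K$, with a matching statistical query lower bound.

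## 1 Introduction

Group distributionally robust optimization (Group DRO) asks for one model that stays accurate when the proportions of several subpopulations change [SKHL20]. Its algorithmic theory mostly concerns convex losses. The simplest nonconvex case is a neuron $\sigma_w(x)=\sigma(w\cdot x)$ under the squared loss.

Even for one Gaussian group, statistical query (SQ) algorithms cannot reach error $\mathrm{OPT}+\epsilon$ in polynomial time [DKZ20, DKPZ21]. Constant factors are achievable for many distributions [DGK+20, DKTZ22, WZDD23]. For one group and the ReLU, the factor $1+\eta$ is achieved by an improper learner under sub-Gaussian covariates [DGK+20], and by a proper learner under standard Gaussian covariates [LWY26].

Less is known under distribution shift. Li et al. [LKDD24] obtain a constant factor for $\chi^2$ shifts of one reference distribution. Cao et al. [CLKD26] treat group shifts, and theirs is the strongest guarantee we know for this problem. Their factor is a large polynomial in the parameters of the activation and the distributions. It multiplies the loss of the optimal neuron on its worst group, even if that group receives little weight. They ask whether this benchmark can be replaced by $\mathrm{OPT}$.

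We answer that question with a factor arbitrarily close to one, for any number of groups. We also determine how well the penalized objective itself can be approximated for the two standard penalties. Appendix A discusses further related work.

### 1.1 Problem Setup

The learner can sample from distributions $p_1,\dots,p_K$ on $\mathbb R^d\times\mathbb R$. Let $p_0$ be their uniform mixture, and let $\mathcal B(W)$ be the centered Euclidean ball of radius $W$.

**Definition 1.1 (Unbounded Activation [DKTZ22]).** For $\alpha,\beta>0$, an activation $\sigma$ is *$(\alpha,\beta)$-unbounded* when it is nondecreasing and $\beta$-Lipschitz, $\sigma(0)=0$, and $\sigma(t)-\sigma(t')\ge\alpha(t-t')$ for $t\ge t'\ge0$.

We fix such a $\sigma$. Unlike [CLKD26], we do not need it to be convex.

**Assumption 1.2 (Tails).** In every group, $\Pr(|u\cdot x|\ge t)\le e^{-t/B}$ for all unit $u$ and $t\ge1$.

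**Assumption 1.3 (Pooled Margin).** For some $\gamma,\zeta\in(0,1]$ and all $w\ne0$,
$$\mathbb E_{p_0}\big[xx^\top\mathbb I\{w\cdot x\ge\gamma\|w\|\}\big]\succeq\zeta I.$$

**Assumption 1.4 (Labels).** In every group, $\mathbb E y^4\le M^4$ for a known $M\ge\max\{1,W\}$.

Cao et al. make Assumption 1.2, impose the margin condition on every group, and work with labels bounded by truncation. Truncation is harmless for a constant factor, but a factor near one needs a condition such as Assumption 1.4 (Remark 4.3).

The next property is used only to make the learner proper.

**Definition 1.5 (Regular Marginal).** The law of $x$ is *$\Gamma$-regular* if one of the following holds:

1. $\mathrm{Var}\,g(x)\le\Gamma\,\mathbb E\|\nabla g(x)\|^2$ for all polynomials $g$.
2. $x=Ax'$, where $\|A\|_{\rm op}\le\Gamma$ and $x'$ has independent coordinates with $\mathbb Ee^{|x'_l|}\le2$. The matrix $A$ need not be known.

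Isotropic log-concave measures satisfy the first condition with a universal constant, by the recent solution of the Kannan–Lovász–Simonovits conjecture [BKL26, Theorem 1.1; BK26]. Hence every log-concave marginal satisfying Assumption 1.2 is regular, with $\Gamma$ depending only on $B$. The second condition covers product discrete Gaussians and the uniform distribution on $\{-1,0,1\}^d$. Different groups may have different unknown marginals.

**Definition 1.6 (Risk and Benchmarks).** For $h:\mathbb R^d\to\mathbb R$ put $L_i(h)=\mathbb E_{p_i}(h(x)-y)^2$. For $\nu\ge0$ and an $f$-divergence $d_f$ on the simplex $\Delta_K$, put
$$\Phi(\ell)=\max_{\lambda\in\Delta_K}\big\{\lambda\cdot\ell-\nu\,d_f(\lambda,\mathbf 1/K)\big\},\qquad R(h)=\Phi\big(L_1(h),\dots,L_K(h)\big).$$
Let $w_*$ minimize $R(\sigma_w)$ over $\mathcal B(W)$, let $\lambda^*$ attain the maximum for $\sigma_{w_*}$, and let $p^*=\sum_i\lambda_i^*p_i$. Define
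$$R_*=R(\sigma_{w_*}),\qquad \mathrm{OPT}=\mathbb E_{p^*}(\sigma_{w_*}(x)-y)^2,\qquad\mathrm{OPT_m}=\max_iL_i(\sigma_{w_*}).$$

The penalty is nonnegative and vanishes at the uniform weights, so
$$L_0(\sigma_{w_*})\le R_*\le\mathrm{OPT}\le\mathrm{OPT_m}.\tag{1}$$
With one noisy group and large $\nu$, the ratio $\mathrm{OPT_m}/\mathrm{OPT}$ can approach $K$.

We count real arithmetic operations. We assume that a maximizer in $\Phi$ can be computed in polynomial time, as it can for $\chi^2$ and KL.

### 1.2 Main Result

**Theorem 1.7 (Informal; see Theorem 3.1).** *Fix $\eta>0$. Under Assumptions 1.2–1.4, a predictor $h$ with the following guarantees can be learned in time $\mathrm{poly}(d,K,M,1/\epsilon)$. If the marginals are regular, $h$ is a neuron with weights in $\mathcal B(W)$.*

| Quantity | Bound implied by [CLKD26] | This paper |
|---|---|---|
| Loss under $p^*$ | $C\,\mathrm{OPT_m}+\epsilon$ | $(1+\eta)\mathrm{OPT}+\epsilon$ |
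| $R(h)$, $\nu=0$ or $\chi^2$ penalty | $C\,\mathrm{OPT_m}+\epsilon$ | $(1+\eta)R_*+\epsilon$ |
| $R(h)$, KL penalty, large $K$ | $C\,\mathrm{OPT_m}+\epsilon$ | $\big(1+\eta\frac{\log K}{\log\log K}\big)R_*+\epsilon$ |

Both qualifications in this theorem are needed. Without regularity, a proper learner cannot reach the factor $1.005$ in polynomial time under the Exponential Time Hypothesis (Theorem 4.1). For the KL penalty, no efficient SQ learner has factor $o(\log K/\log\log K)$, even with Gaussian covariates (Theorem 4.2).

The exponent in the running time grows very quickly with $1/\eta$, so the result is not a practical method. Some growth is already forced for $K=1$ by [DKZ20].

### 1.3 Technical Overview

**Working with root losses.** By (1), a constant-factor learner for the pooled data lands within distance $r=O(\sqrt{R_*+\epsilon})$ of $w_*$. On a ball of that radius, the root loss $\sqrt{L_i}$ of every group varies by only $O(r)$, however noisy the group is. We therefore solve the local problem up to a common shift $O(\kappa r)$ in all root losses, for a small constant $\kappa$. This single guarantee implies all three rows of the table. In particular, we never estimate $\lambda^*$.

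**A convex relaxation.** At this accuracy, nearby neurons are approximated by constant-degree polynomials whose coefficients depend on the current preactivation. This makes the local problem convex, at the price of an improper output. Localizing before polynomial regression is the strategy of [Dan15, DGK+20].

**Finding a neuron.** Proper learners for one Gaussian group search a low-dimensional subspace [DKK+21, LWY26]. Combining one such subspace per group would cost $e^{\Omega(K)}$. Moreover, different covariances make the losses depend on quadratic forms of full rank.

We show that under regularity, the loss of group $i$ is controlled by one quadratic form and one seminorm. The seminorm is shared by all groups and has Gaussian mean $O(\sqrt{\log dK})$. We then grow a single subspace of dimension $O(\log dK)$, guess the solution inside it, and use a Gaussian vector outside it. When a candidate fails, the worst-case group weights point to a quadratic form that it gets wrong. Logarithmically many such failures reveal a missing part of $w_*$.

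## 2 Preliminaries

The parameters $\alpha,\beta,B,\gamma,\zeta,\Gamma$ are known constants, on which $C$ and $O(\cdot)$ may depend. Subscripts indicate further dependence. We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_{p}$ for the norm of $L^2(p)$.

Assumption 1.2 gives $\mathbb E\exp(|u\cdot x|/(4B+4))\le2$ for unit $u$. Rescaling $x,y,\sigma$ changes the other parameters by constant factors. We may therefore assume, in the upper bounds, that $\beta=1$ and that in every group
$$\mathbb Ee^{|u\cdot x|}\le2,\quad\text{and hence}\quad\mathbb E|u\cdot x|^j\le j!,\qquad\text{for }\|u\|\le1.\tag{2}$$

Let $s_i(h)=\sqrt{L_i(h)}$ and $s(h)=(s_i(h))_{i\in[K]}$. By (2), $s_i(\sigma_w)$ is $\sqrt2$-Lipschitz in $w$. Define
$$\Psi(s)=\Phi\big((s_1)_+^2,\dots,(s_K)_+^2\big),\qquad s\in\mathbb R^K.$$
Then $\Psi$ is convex and coordinatewise nondecreasing, and $R(h)=\Psi(s(h))$. If $\lambda$ attains the maximum in $\Phi$, then $\pi_i=2\lambda_i(s_i)_+\ge0$ defines a subgradient of $\Psi$. For a scalar $\theta$, the vector $s-\theta$ has coordinates $s_i-\theta$.

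We estimate expectations by median of means. For a variable with second moment at most $v$, this gives error $t$ with probability $1-\delta$ from $O((1+v/t^2)\log(2/\delta))$ samples.

The following lemma is a form of a known result on weighted approximation [Lub06, BK25, KW25]. Appendix B proves the version we use.

**Lemma 2.1 (Weighted Approximation).** *For $\kappa\in(0,1/2]$ there is $k=e^{O(1/\kappa)}$ such that every $1$-Lipschitz $\varphi$ with $\varphi(0)=0$ has a polynomial $P$ of degree at most $k$ satisfying*
$$|\varphi(t)-P(t)|\le\kappa e^{|t|/2}\qquad\text{for all }t\in\mathbb R.$$
*The coefficients of $P$ have magnitude at most $3^{k+1}$. They are fixed linear combinations of $O_\kappa(1)$ values of $\varphi$.*

## 3 Algorithm and Analysis

The algorithm uses a warm start (Lemma 3.2, which defines the constant $C_0$) and a local solver (Proposition 3.3, or Proposition 3.4 for regular marginals).

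> **Algorithm 1.** Input: $\eta_0,\epsilon\in(0,1]$.
> 1. Compute the warm start $w_0$. Set $\kappa=\eta_0/(22\sqrt{C_0})$.
> 2. For $\rho=\epsilon,2\epsilon,4\epsilon,\dots$, up to the first value that is at least $M^2$:
>    - Run the local solver with center $w_0$, radius $r=\sqrt{2C_0\rho}$ and accuracy $\kappa$, obtaining a predictor $h$ and a number $V$.
>    - If $V\le\rho+\epsilon$, return $h$.

### 3.1 Main Result

**Theorem 3.1 (Main Theorem).** *Suppose Assumptions 1.2–1.4 hold. Fix $\eta\in(0,1]$, and let $\epsilon,\delta\in(0,1)$ and $\nu\ge0$ be arbitrary. With suitable inputs, Algorithm 1 draws*
$$O_\eta\Big(K\,d^{\,\exp(O(1/\eta))}\,\frac{M^4}{\epsilon^2}\,\mathrm{polylog}\frac{2KM}{\epsilon\delta}\Big)$$
*samples and runs in time $(2dKM\log(e/\delta)/\epsilon)^{O_\eta(1)}$. With probability at least $1-\delta$, its output $h:\mathbb R^d\to\mathbb R$ satisfies the following.*

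1. *For every $f$-divergence, $\mathbb E_{p^*}(h(x)-y)^2\le(1+\eta)\mathrm{OPT}+\epsilon$.*
2. *If $\nu=0$ or $d_f=\chi^2$, then $R(h)\le(1+\eta)R_*+\epsilon$.*
3. *If $d_f=\mathrm{KL}$, then $R(h)\le(1+\eta\Lambda/\log\Lambda)R_*+\epsilon$, where $\Lambda=3+\log K$.*
4. *If all marginals are $\Gamma$-regular and the solver of Proposition 3.4 is used, then $h=\sigma_{\widehat w}$ with $\widehat w\in\mathcal B(W)$ and $\|\widehat w-w_*\|^2\le C(R_*+\epsilon)$.*

### 3.2 Overview of the Analysis

The warm start is the surrogate gradient method of [KKSK11, DGK+20, WZDD23], run on $p_0$. Appendix B includes a proof for completeness.

**Lemma 3.2 (Warm Start).** *Under Assumptions 1.2 and 1.3 there is a constant $C_0\ge1$ with the following property. From $d\cdot\mathrm{polylog}(d(2+W)/(\epsilon\delta))$ samples, one can compute in polynomial time $w_0\in\mathcal B(W)$ such that $\|w_0-w_*\|^2\le C_0(R_*+\epsilon)$ with probability $1-\delta$.*

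Thus a parameter estimate as accurate as that of [CLKD26], up to the constant, is available even without regularity or Assumption 1.4.

A *local solver* receives $w_0\in\mathcal B(W)$, a radius $\sqrt\epsilon\le r\le O(M)$, and $\kappa\in(0,1/2]$. With probability $1-\delta$ it must return $(h,V)$ such that
$$\Psi\big(s(h)-11\kappa r\big)\le V,\tag{L1}$$
$$\|w_*-w_0\|\le r\ \Longrightarrow\ V\le R_*+\epsilon.\tag{L2}$$
Condition (L1) is required even when the radius is too small. This lets Algorithm 1 choose the radius without knowing $R_*$.

### 3.3 An Improper Local Solver

**Proposition 3.3.** *There is a local solver that uses $O_\kappa(d^{O(k)}M^4\epsilon^{-2}\log(2K/\delta))$ samples per group, with $k$ as in Lemma 2.1, and runs in time polynomial in the total sample size.*

*Proof.* For each $x$, apply Lemma 2.1 to
$$\varphi_x(t)=\frac{\sigma(w_0\cdot x+rt)-\sigma(w_0\cdot x)}r,$$
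obtaining $P_x(t)=\sum_{j=0}^kc_j(x)t^j$. Define
$$\psi(x)=\big(c_j(x)\,x^{\otimes j}\big)_{j=0}^k,\qquad h_v=\sigma_{w_0}+r\,v\cdot\psi\qquad(\|v\|^2\le k+1).$$
For $\|u\|\le1$, the vector $v(u)=(u^{\otimes j})_{j=0}^k$ is admissible, and $v(u)\cdot\psi(x)=P_x(u\cdot x)$. Lemma 2.1 is a pointwise bound, so (2) gives
$$\|h_{v(u)}-\sigma_{w_0+ru}\|_{p_i}\le\sqrt2\,\kappa r\qquad\text{for all }i.\tag{3}$$

Write $e_0=\sigma_{w_0}(x)-y$, and let $G_i$ be the second moment matrix of $(e_0,r\psi)$ under $p_i$. Then $L_i(h_v)=(1,v)^\top G_i(1,v)$. By (2) and Assumption 1.4, each entry of $G_i$ is the mean of a variable with second moment $O_k(M^4)$.

Estimate the entries and project onto the positive semidefinite cone. Since $r^2\ge\epsilon$, the stated sample size gives $\|\widehat G_i-G_i\|_F\le\kappa^2r^2/(k+2)$ for all $i$. Hence $\widehat s_i(v)=\|\widehat G_i^{1/2}(1,v)\|$ satisfies
$$|\widehat s_i(v)-s_i(h_v)|\le\kappa r\qquad\text{for all }i\text{ and all admissible }v.\tag{4}$$

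The function $v\mapsto\Psi(\widehat s(v)-3\kappa r)$ is convex, and it is $O_k(d^{O(k)}M^2)$-Lipschitz on the admissible ball. Minimize it to accuracy $\epsilon$ by projected subgradient descent. Return $h_v$ and the attained value $V$.

Condition (L1) follows from (4) and monotonicity. If $w_*=w_0+ru$ with $\|u\|\le1$, then (3) and (4) give $\widehat s(v(u))-3\kappa r\le s(\sigma_{w_*})$. This proves (L2). ∎

### 3.4 A Proper Local Solver

**Proposition 3.4.** *If all marginals are $\Gamma$-regular, there is a local solver whose output is $\sigma_w$ with $w\in\mathcal B(W)$ and $\|w-w_0\|\le r$. It has the sample bound of Proposition 3.3 and runs in time $(2dKM\log(e/\delta)/\epsilon)^{O_\kappa(1)}$.*

This is the main technical step, and Appendix C gives its proof.

### 3.5 Proof of Main Theorem

We need one more lemma, proved in Appendix D.

**Lemma 3.5 (Stability of the KL Risk).** *Let $d_f=\mathrm{KL}$ and $\nu>0$. Suppose $\ell\ge0$, $\Phi(\ell)\le\rho$ and $0\le\theta\le\eta_0\sqrt\rho$, with $\rho>0$ and $\eta_0\le1$. Then $\ell'_i=(\sqrt{\ell_i}+\theta)^2$ satisfies $\Phi(\ell')\le(1+C\eta_0\Lambda/\log\Lambda)\rho$.*

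*Proof of Theorem 3.1.* Divide the failure probability among the $O(\log(2M/\epsilon))$ subroutine calls, and assume that all succeed. Put $\bar R=R_*+\epsilon$.

Since $R_*\le R(\sigma_0)\le M^2$, the list of guesses contains a first $\rho\ge R_*$, and this guess is at most $2\bar R$. Its radius satisfies $r^2\ge C_0\bar R$. By Lemma 3.2 and (L2), it gives $V\le\bar R\le\rho+\epsilon$, so the algorithm stops there at the latest. If it stops earlier, then $\rho<R_*$, and again $V\le\rho+\epsilon\le\bar R$. In both cases (L1) yields
$$\Psi(s(h)-\theta)\le\bar R,\qquad\theta=11\kappa r\le\eta_0\sqrt{\bar R}.$$
Let $\ell_i=(s_i(h)-\theta)_+^2$. Then $\Phi(\ell)\le\bar R$, and
$$L_i(h)\le(\sqrt{\ell_i}+\theta)^2\le(1+\eta_0)\ell_i+2\eta_0\bar R.\tag{5}$$

*Part 1.* We have
$$\lambda^*\cdot\ell-\nu d_f(\lambda^*,\mathbf 1/K)\le\Phi(\ell)\le\mathrm{OPT}-\nu d_f(\lambda^*,\mathbf 1/K)+\epsilon.$$
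So $\lambda^*\cdot\ell\le\mathrm{OPT}+\epsilon$. By (1) and (5), the loss under $p^*$ is at most $(1+3\eta_0)(\mathrm{OPT}+\epsilon)$.

*Part 2.* Let $c\ge1$. Given $\lambda\in\Delta_K$, put $\lambda'=\lambda/c+(1-1/c)\mathbf 1/K$. Then $\lambda\le c\lambda'$ and $\chi^2(\lambda,\mathbf 1/K)=c^2\chi^2(\lambda',\mathbf 1/K)$. Hence $\Phi(c\ell)\le c^2\Phi(\ell)$ for the $\chi^2$ penalty, including the case $\nu=0$. Adding a constant to every loss adds it to $\Phi$. So (5) gives $R(h)\le(1+5\eta_0)\bar R$.

*Part 3.* For $\nu>0$, Lemma 3.5 and (5) give $R(h)\le(1+C\eta_0\Lambda/\log\Lambda)\bar R$. The case $\nu=0$ is in Part 2.

*Part 4.* We have $\|\widehat w-w_*\|\le r+\|w_0-w_*\|\le3\sqrt{C_0\bar R}$.

To finish, run the algorithm with $\eta_0=\eta/C$ and with $\epsilon/(C\Lambda)$ in place of $\epsilon$. ∎

## 4 Lower Bounds

Both theorems below are proved in Appendix E. Their instances satisfy all the assumptions of [CLKD26]. The randomized Exponential Time Hypothesis (ETH) states that 3-SAT with $n$ clauses has no bounded-error algorithm running in time $2^{o(n)}$.

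**Theorem 4.1 (Proper Learning Needs More Than Tails and Margin).** *Let $\sigma$ be the ReLU, $K=W=1$, $|y|\le2$, and $(B,\gamma,\zeta)=(10,1,0.07)$. Under randomized ETH, no $\mathrm{poly}(d)$-time learner outputs, with probability $2/3$ on every such instance, a neuron of loss at most $1.005\,\mathrm{OPT}+0.001$.*

An SQ algorithm submits a group $i$ and a function $q(x,y)\in[-1,1]$. It receives $\mathbb E_{p_i}q$ up to an adversarial error bounded by the tolerance.

**Theorem 4.2 (The KL Factor Is Tight).** *Let $\sigma$ be the ReLU, $K=d$, $W=\nu=1$ and $d_f=\mathrm{KL}$. Consider instances with all marginals $N(0,I_d)$ and $y^2\le2\log K$. For every $C\ge1$ there is $c>0$ such that, for large $d$, no SQ algorithm with $d^C$ queries of tolerance $d^{-C}$ outputs, with probability $2/3$ on every such instance, a function $h$ with*
$$R(h)\le c\,\frac{\log K}{\log\log K}\,R_*+1.$$

**Remark 4.3 (Labels).** Assumption 1.4 cannot simply be dropped. Take $\nu=0$, $W=1$, the identity activation, $x\sim N(0,1)$, and two groups with $y=x$ and $y=-x$. Add to one group independent centered noise of variance $4$ that is nonzero with arbitrarily small probability. Then $R_*=4$, and a bounded number of samples cannot identify the noisy group. Every $h$ is at $L^2$ distance at least $1$ from $x$ or from $-x$, so its risk is at least $5$ in one of the two cases.

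## 5 Conclusion

For a Group DRO neuron, the constant factor and the worst-group benchmark can be replaced by $(1+\eta)\mathrm{OPT}$ in time polynomial in the number of groups. The penalized objective admits an approximation scheme for $\chi^2$, while for KL the best SQ factor has order $\log K/\log\log K$. Two questions remain open: the right dependence on $\eta$, and the best factor for proper learning under tails and margin alone.

# Supplementary Material

**Organization.** Appendix A covers related work, and Appendix B proves Lemmas 2.1 and 3.2. Appendix C constructs the proper solver. Appendix D proves Lemma 3.5, and Appendix E proves the lower bounds.

## A Additional Related Work

**Approximation schemes.** The scheme of [DGK+20] splits the domain into three regions tailored to the ReLU. Proposition 3.3 instead lets the polynomial's coefficients vary with $x$, which handles general activations. The scheme of [LWY26] allows biases and small networks, which we do not treat, but concerns one standard Gaussian distribution. For the identity activation Group DRO is convex; see [MP26] for fast algorithms.

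**Sources of our tools.** Appell polynomials and cumulant tensors appear in the recent work on Poincaré constants [BK26]. We use the elementary direction, in which a Poincaré inequality bounds them. Entropic updates over matrices with capped eigenvalues come from online PCA [WK08]. Learning many quadratic measurements with logarithmically many mistakes is the idea behind [ACH+18]. Theorem 4.1 follows [BBH+12] in transferring the hardness result of [HM13] to a problem about projections of a random vector. The hidden labels in Theorem 4.2 are of the type constructed in [DKZ20, DKPZ21].

## B Supplementary Preliminaries

### B.1 Proof of Lemma 2.1

Choose $S=O(\log(1/\kappa))$ so that $2|t|\le(\kappa/4)e^{|t|/2}$ for $|t|\ge S$. Interpolate $\varphi$ linearly on a grid of $[-S,S]$ that contains $0$ and has mesh at most $\kappa/4$. Extend the interpolant by reflection to a $4S$-periodic function $\varphi_1$. This function is $1$-Lipschitz, is bounded by $S$, and satisfies $|\varphi(t)-\varphi_1(t)|\le(\kappa/4)e^{|t|/2}$ everywhere.

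By Jackson's theorem, convolution with the Jackson kernel approximates $\varphi_1$ uniformly within $\kappa/4$ by a sum $\sum_jb_je^{\mathrm i\omega_jt}$. The sum has $O(S/\kappa)$ terms, with $|b_j|\le S$ and $|\omega_j|\le\Omega=O(1/\kappa)$.

As in [BK25], consider the generating function
$$F_t(z)=\exp\Big(\frac{2\mathrm it}\pi\operatorname{artanh}z\Big)=\sum_{n\ge0}q_n(t)z^n,\qquad|z|<1.$$
Each $q_n$ is a polynomial of degree at most $n$. Since $|\operatorname{Im}\operatorname{artanh}z|<\pi/4$, Cauchy's estimate gives $|q_n(t)|\le e^{|t|/2}$. At $z=\tanh(\pi\omega_j/2)$ we have $F_t(z)=e^{\mathrm i\omega_jt}$ and $1-|z|\ge e^{-\pi\Omega}$. Truncating the series at $n=k$ therefore costs at most
$$e^{|t|/2}\exp\big(\pi\Omega-ke^{-\pi\Omega}\big).$$
For a suitable $k=e^{O(1/\kappa)}$, the total cost over all $j$ is at most $(\kappa/2)e^{|t|/2}$. Let $P$ be the real part of the resulting polynomial. Every step is linear in the grid values of $\varphi$.

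Finally, $|P|\le3$ on $[-1,1]$. Bernstein's growth inequality gives $|P|\le3(1+\sqrt2)^k$ on the unit disc, which bounds the coefficients. ∎

### B.2 Proof of Lemma 3.2

**Sharpness.** Let $w\ne w'$ with $\|w\|\le\|w'\|$, and put $\Delta=w-w'$ and $u=\Delta/\|\Delta\|$. Set $T=\sqrt{48/\zeta}$ and $t=\gamma/(2T)\le1$. Let $\mathcal E$ be the event that $w'\cdot x\ge\gamma\|w'\|$ and $|u\cdot x|\le T$.

Since $\|\Delta\|\le2\|w'\|$, on $\mathcal E$ we have $(w'+t\Delta)\cdot x\ge0$. Hence on $\mathcal E$,
$$(\sigma_w-\sigma_{w'})(x)\,\Delta\cdot x\ge(\sigma_{w'+t\Delta}-\sigma_{w'})(x)\,\Delta\cdot x\ge\alpha t(\Delta\cdot x)^2.$$
The left side is always nonnegative. Also $\mathbb E_{p_0}[(u\cdot x)^2\mathbb I_{\mathcal E}]\ge\zeta-24/T^2=\zeta/2$. With $\mu=\alpha t\zeta/2$, we obtain
$$\mathbb E_{p_0}\big[(\sigma_w-\sigma_{w'})(x)\,(w-w')\cdot x\big]\ge\mu\|w-w'\|^2.$$
By symmetry, this holds for all $w,w'$.

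**Iteration.** Let $\tau=C\log((2+W)/\epsilon)$, and let $\bar y$ be $y$ clipped at $\pm(1+W)\tau$. Clipping is a contraction, and by (2) it moves $\sigma_{w_*}$ by at most $\sqrt\epsilon$ in $L^2$. So (1) gives
$$\|\sigma_{w_*}-\bar y\|_{p_0}\le b:=\sqrt{R_*}+\sqrt\epsilon.$$
The field $g(w)=\mathbb E_{p_0}[(\sigma_w(x)-\bar y)x]$ is $\mu$-strongly monotone and $2$-Lipschitz, and $\|g(w_*)\|\le\sqrt2\,b$.

For $w\in\mathcal B(W)$ and each coordinate $l$, split on whether $|x_l|\le\tau$, and use Cauchy–Schwarz and (2) on the complement. This gives
$$\mathbb E_{p_0}[(\sigma_w(x)-\bar y)^2x_l^2]\le\tau^2\|\sigma_w-\bar y\|_{p_0}^2+\epsilon\le4\tau^2(\|w-w_*\|+b)^2.$$
Hence $O(d\tau^2\log(d\tau/\delta))$ fresh samples give $\widehat g$ with $\|\widehat g-g(w)\|\le\frac\mu4(\|w-w_*\|+b)$, except with probability $\delta/(C\tau)$.

The map $w\mapsto w-\frac\mu4g(w)$ is $(1-\mu^2/8)$-Lipschitz. So the projection $w^+$ of $w-\frac\mu4\widehat g$ onto $\mathcal B(W)$ satisfies
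$$\|w^+-w_*\|\le(1-\mu^2/16)\|w-w_*\|+O(b).$$
After $O(\tau)$ steps from the origin, the distance is $O(b)$. ∎

## C Proof of Proposition 3.4

We keep the notation of Proposition 3.3 and condition on (4). For $\|u\|\le1$, write $s_i(u)=s_i(\sigma_{w_0+ru})$ and $S_i(u)=\widehat s_i(v(u))$. The function $S_i$ is computable, and (3) and (4) give
$$|S_i(u)-s_i(u)|\le3\kappa r.\tag{6}$$

### C.1 Tensor Bounds

For a random vector $x$ satisfying (2), define symmetric tensors $H_m(x)$ (Appell polynomials) and $Z_m$ (cumulants) by the following expansions near $u=0$:
$$\frac{e^{u\cdot x}}{\mathbb Ee^{u\cdot x}}=\sum_{m\ge0}\frac{\langle H_m(x),u^{\otimes m}\rangle}{m!},\qquad\log\mathbb Ee^{u\cdot x}=\sum_{m\ge1}\frac{\langle Z_m,u^{\otimes m}\rangle}{m!}.$$
Then $H_0=1$ and $\mathbb EH_m=0$ for $m\ge1$. Moreover,
$$(u\cdot x)^j=\sum_{m=0}^j\binom jm\,\mathbb E[(u\cdot x)^{j-m}]\,\langle H_m(x),u^{\otimes m}\rangle.\tag{7}$$

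**Lemma C.1.** *Suppose $x$ is $\Gamma$-regular.*

*(a) For every tensor $D$ of order $m$, $\mathbb E\langle H_m,D\rangle^2\le C_m\|D\|_F^2$.*

*(b) For $a,b\ge1$, the $d^a\times d^b$ flattening of $Z_{a+b}$ has operator norm at most $C_{a+b}$.*

*Proof.* (a) We may take $D$ symmetric. Differentiating the generating function gives $\partial_l\langle H_m,D\rangle=m\langle H_{m-1},D_l\rangle$, where $D_l$ is the $l$-th slice of $D$. Under the first condition of Definition 1.5, induction then gives the claim with $C_m=\Gamma m^2C_{m-1}$.

Under the second condition, $H_m(x)=A^{\otimes m}H_m(x')$, so it suffices to treat $x'$. The entry of $H_m(x')$ at an index tuple is a product with one factor for each distinct index $l$. That factor is a centered polynomial in $x'_l$ with second moment $O_m(1)$. Entries with different sets of indices are therefore orthogonal. At most $m^m$ tuples share a set, which proves the claim.

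(b) By (a), the $d^a\times d^b$ matrices $E_{ab}=\mathbb E[H_aH_b^\top]$ have operator norm $O_{a,b}(1)$. Multiply the generating functions at $u$ and $v$, take expectations, and take logarithms:
$$\sum_{a,b\ge1}\frac{\langle Z_{a+b},u^{\otimes a}\otimes v^{\otimes b}\rangle}{a!\,b!}=\log\Big(1+\sum_{a,b\ge1}\frac{\langle u^{\otimes a},E_{ab}v^{\otimes b}\rangle}{a!\,b!}\Big).$$
Compare the terms of bidegree $(a,b)$. The flattening of $Z_{a+b}$ is a fixed finite linear combination of Kronecker products of the $E_{a'b'}$, projected on both sides onto symmetric tensors. Operator norms multiply under Kronecker products and do not increase under these projections. ∎

### C.2 What the Group Losses Depend On

A *pencil* is a linear map $F(\Delta)=\sum_{l=1}^d\Delta_lF_l$ into $d_1\times d_2$ matrices. Its *size* is
$$\max\Big\{\Big\|\sum_lF_lF_l^\top\Big\|_{\rm op},\Big\|\sum_lF_l^\top F_l\Big\|_{\rm op}\Big\}^{1/2}.$$
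This is the larger of the operator norms of two flattenings of $F$. It is therefore a norm, and it is at most the Frobenius norm. The size of a block-diagonal pencil is the largest size of a block.

If $F$ has size at most $1$, its seminorm $N(\Delta)=\|F(\Delta)\|_{\rm op}$ satisfies
$$N(\Delta)\le\|\Delta\|,\qquad\mathbb E\,N(G)\le\sqrt{2\log(d_1+d_2)}\quad\text{for standard Gaussian }G.\tag{8}$$
The first bound is Cauchy–Schwarz. The second is the matrix Gaussian series inequality [Tro15, Theorem 4.1.1].

**Lemma C.2 (Structure).** *There is $\xi=\xi(\kappa)\in(0,1)$ with the following property. Within the sample bound of Proposition 3.3, one can compute in polynomial time symmetric matrices $A_i$ with $\|A_i\|_{\rm op}\le1$, and a pencil of size at most $1$ with $O_k(Kd^{2k})$ rows and columns. With probability $1-\delta$, its seminorm $N$ satisfies, for all $i$ and all $u,u'\in\mathcal B(1)$,*
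$$N(u-u')\le\xi\ \text{ and }\ |u^\top A_iu-u'^\top A_iu'|\le\xi\quad\Longrightarrow\quad|s_i(u)-s_i(u')|\le4\kappa r.$$

*Proof.* Fix a group $i$. Put $q(u)=s_i(h_{v(u)})$ and $b=\|e_0\|_{p_i}+r$. With $c_j=0$ outside $0\le j\le k$, expanding the square gives
$$q(u)^2=\|e_0\|_{p_i}^2+r\sum_{j=0}^{2k}\mathbb E[a_j(u\cdot x)^j],\qquad a_j=2e_0c_j+r\sum_lc_lc_{j-l}.$$
Here $\|a_j\|_{p_i}\le C_kb$. By Lemma C.1(a) and Cauchy–Schwarz, the tensors $D_{jm}=\mathbb E[a_jH_m]$ satisfy $\|D_{jm}\|_F\le C_kb$.

Apply (7) and write moments in terms of cumulants. This shows that $(q(u)^2-\|e_0\|_{p_i}^2)/(rb)$ is a fixed polynomial, depending only on $k$, in the forms
$$\langle D_{jm}/b,u^{\otimes m}\rangle\quad(0\le m\le j\le2k),\qquad\langle Z_m,u^{\otimes m}\rangle\quad(1\le m\le2k).\tag{9}$$
All these forms are bounded by $C_k$ on the unit ball.

*Estimation.* Each entry of $Z_m$ is a fixed polynomial in moments of $x$ of order at most $2k$. Each entry of $D_{jm}$ is a combination, with such polynomials as coefficients, of expectations of $a_j$ times a monomial. The latter variables have second moment $O_k(M^2)$. So $O_{k,\xi}(d^{O(k)}M^2\epsilon^{-1}\log(2K/\delta))$ samples give symmetric estimates with
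$$\|\widehat D_{jm}-D_{jm}\|_F\le\xi r,\qquad\|\widehat Z_m-Z_m\|_F\le\xi.$$
By (4), the number $\widehat b=\widehat s_i(0)+r$ is within a factor $2$ of $b$.

*Construction.* Set $A_i=\widehat Z_2/3$, which has operator norm at most $1$ by (2). Form the following pencils:

- $\Delta\mapsto\widehat D_{jm}(\Delta,\cdot)/\widehat b$, written as a column, for $m\ge1$.
- $\Delta\mapsto\widehat Z_1\cdot\Delta$.
- $\Delta\mapsto\widehat Z_m(\Delta,\cdot)$, written as a $d\times d^{m-2}$ matrix, for $3\le m\le2k$.

Each has size at most $C_k$. For the first two kinds, use the Frobenius norm. For the third, use Lemma C.1(b) with the splits $(1,m-1)$ and $(2,m-2)$. Divide each pencil by the larger of $1$ and its size. Take the block-diagonal sum of all of them, over all groups.

*Conclusion.* Suppose $u,u'$ satisfy the hypotheses. Replace the factors of $u^{\otimes m}$ by $u'$ one at a time. The bound on $N(u-u')$ shows that each form in (9) other than that of $Z_2$ changes by at most $C_k\xi$. The hypothesis on $A_i$ gives the same for $Z_2$. Therefore
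$$|q(u)^2-q(u')^2|\le C_k\xi rb.$$
Say $q(u)\ge q(u')$. Since $\|P_x(u\cdot x)\|_{p_i}\le3$, we have $b\le q(u)+4r$. If $q(u)\le\kappa r$, then $q(u)-q(u')\le\kappa r$. Otherwise $b\le5q(u)/\kappa$, and so $q(u)-q(u')\le5C_k\xi r/\kappa$. This is at most $\kappa r$ for $\xi=\kappa^2/(5C_k)$. Now (3) gives the lemma. ∎

### C.3 The Search

We use a standard regret bound.

**Fact C.3.** *Let $\mathcal X$ be a nonempty compact convex set of positive semidefinite $d\times d$ matrices of trace at most $1$. There is an online algorithm choosing $X_n\in\mathcal X$ such that, for every sequence of symmetric $Y_n$ with $\|Y_n\|_{\rm op}\le1$,*
$$\max_{X\in\mathcal X}\sum_{n=1}^T\mathrm{tr}(Y_nX)-\sum_{n=1}^T\mathrm{tr}(Y_nX_n)\le2\sqrt{T\log(d+1)}.$$

The algorithm is follow-the-regularized-leader [Sha12, Theorem 2.11] with the negative von Neumann entropy of $\mathrm{diag}(X,1-\mathrm{tr}X)$. This regularizer is $1$-strongly convex in trace norm and has range at most $\log(d+1)$. For the sets used below, an update reduces to an eigendecomposition and a convex problem in the eigenvalues.

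Define
$$\mathcal U=\{u:\|u\|\le1,\ \|w_0+ru\|\le W\},\qquad V(u)=\Psi(S(u)-8\kappa r).$$
For $\|a\|\le1$, let
$$N_a(\Delta)=\max\big\{N(\Delta),\ \max_i|a^\top A_i\Delta|\big\}.$$
This is again the seminorm of a pencil of size at most $1$. By (8), there is $Q$ with $\log(2dK)\le Q=O_\kappa(\log(2dK))$ such that $\mathbb E N_a(G)\le\sqrt Q$ for all $a$. Set
$$\omega=\xi/17,\qquad\bar m=\lceil CQ/\omega^4\rceil,\qquad T=\lceil4Q/\omega^2\rceil,\qquad J=\lfloor4/\omega^2\rfloor+1,$$
where $C$ is sufficiently large. Write $\Pi_U$ for the orthogonal projection onto a subspace $U$.

> **Algorithm 2 (one trial).** Start with $U=\mathrm{span}(w_0)$ and perform $J$ phases.
> 1. Draw $a$ uniformly from an $\omega$-net of the unit ball of $U$ with at most $(C/\omega)^{\dim U}$ points. Draw $t$ uniformly from the multiples of $\omega$ in $[0,1]$.
> 2. Draw a standard Gaussian $G$, and compute a subgradient $c$ of $N_a$ at $G$.
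> 3. Run Fact C.3 for $T$ rounds on $\mathcal X=\{X:0\preceq X\preceq\Pi_{U^\perp}/\bar m,\ \mathrm{tr}X\le t\}$. In round $n$:
>    - Draw a centered Gaussian $g$ with covariance $X_n$. Record the projection $u_n$ of $a+g$ onto $\mathcal U$.
>    - Compute the subgradient $\pi$ of $\Psi$ at $S(u_n)-8\kappa r$. Draw $i$ with probability proportional to $\pi_i$, or arbitrarily if $\pi=0$.
>    - Set $Y_n=\pm A_i$ with a uniformly random sign.
> 4. Let $E$ be the span of $\bar m$ leading eigenvectors of the compression of $\bar Y=\frac1T\sum_nY_n$ to $U^\perp$. If $\dim U^\perp\le\bar m$, let $E=U^\perp$. Replace $U$ by $U+E+\mathrm{span}(c)$.

The dimension of $U$ never exceeds $1+J(\bar m+1)=O_\kappa(Q)$. The net, which can be built from a scaled integer lattice, therefore has polynomial size. The vector $c$ is obtained from a top pair of singular vectors. So a trial takes polynomial time.

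**Lemma C.4.** *If $\|w_*-w_0\|\le r$, then with probability at least $(2dK)^{-O_\kappa(1)}$ a trial records some $u$ with $V(u)\le R_*$.*

*Proof.* Let $u_*=(w_*-w_0)/r\in\mathcal U$ and $z=\Pi_{U^\perp}u_*$. Call a phase *successful* if it records some $u$ with $V(u)\le R_*$, or if it decreases $\|z\|^2$ by at least $\omega^2/4$. The second outcome cannot occur $J$ times. It thus suffices to show that each phase, conditioned on the past, succeeds with probability $e^{-O_\kappa(Q)}$.

With probability $e^{-O_\kappa(Q)}$, Step 1 gives
$$\|a-\Pi_Uu_*\|\le\omega,\qquad t\le\|z\|^2\le t+\omega.$$
Fix such $a$ and $t$.

**Case 1: $N_a(z)>\omega$.** Put $\tau=8\sqrt Q/\omega$. A subgradient of $N_a$ at $G$ satisfies $c\cdot G=N_a(G)$ and $c\cdot\Delta\le N_a(\Delta)$ for all $\Delta$. In particular, $\|c\|\le1$. If $G=\tau z+G'$ with $N_a(G')\le2\sqrt Q$, then
$$\tau\,c\cdot z=N_a(G)-c\cdot G'\ge\tau N_a(z)-2N_a(G')\ge\tau\omega/2.$$
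By Markov's inequality, the event $c\cdot z\ge\omega/2$ has probability at least $1/2$ under the Gaussian with mean $\tau z$ and identity covariance. The density of that law relative to the standard Gaussian has second moment at most $e^{\tau^2}$. By Cauchy–Schwarz, the event has probability at least $e^{-\tau^2}/4=e^{-O_\kappa(Q)}$ in Step 2. When it occurs, adding $c$ to $U$ decreases $\|z\|^2$ by at least $\omega^2/4$.

**Case 2: $N_a(z)\le\omega$.** Consider round $n$, conditioned on the earlier rounds.

*The Gaussian part is typical.* Since $X_n\preceq I/\bar m$, Jensen's inequality gives $\mathbb EN_a(g)\le\sqrt{Q/\bar m}$. If $\|A\|_{\rm op}\le1$, then $X_n^{1/2}AX_n^{1/2}$ has operator norm and squared Frobenius norm at most $1/\bar m$. The Hanson–Wright inequality gives
$$\Pr\big(|g^\top Ag-\mathrm{tr}(AX_n)|>\omega^2\big)\le2e^{-\Omega(\bar m\omega^4)}.$$
Apply this to $I,A_1,\dots,A_K$, and apply Markov's inequality to $N_a(g)$. With probability at least $1/2$,
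$$N_a(g)\le\omega,\qquad\|g\|\le\|z\|+\omega,\qquad\max_i|g^\top A_ig-\mathrm{tr}(A_iX_n)|\le\omega.\tag{10}$$
Assume (10).

*The projection is small.* Shrink $g$, if necessary, to a vector $g'$ of norm at most $\|z\|$, moving it by at most $\omega$. Since $w_0\in U$ and $g'\in U^\perp$, the point $\Pi_Uu_*+g'$ satisfies both constraints of $\mathcal U$. Hence
$$\|u_n-(a+g)\|\le2\omega,\qquad\|u_*-(a+z)\|\le\omega.$$
It follows that $N(u_n-u_*)\le3\omega+N(g)+N(z)\le5\omega$. Also, for every $i$,
$$\big|u_n^\top A_iu_n-u_*^\top A_iu_*\big|\le\big|\mathrm{tr}(A_iX_n)-z^\top A_iz\big|+14\omega.$$
Indeed, replacing $u_n$ and $u_*$ by $a+g$ and $a+z$ costs at most $9\omega$. The cross terms $2a^\top A_ig$ and $2a^\top A_iz$ cost $4\omega$ in total. The last bound in (10) costs $\omega$.

*A failed candidate exposes a wrong quadratic form.* Call group $i$ *mismatched* if $|\mathrm{tr}(A_iX_n)-z^\top A_iz|>3\omega$. If $i$ is not mismatched, Lemma C.2 and (6) give $S_i(u_n)\le s_i(u_*)+7\kappa r$. For every $i$, Lipschitz continuity and (6) give $S_i(u_n)\le s_i(u_*)+6r$.

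Suppose $V(u_n)>R_*=\Psi(s(u_*))$. By convexity of $\Psi$,
$$0<\pi\cdot\big(S(u_n)-8\kappa r-s(u_*)\big)\le-\kappa r\sum_i\pi_i+6r\sum_{i\text{ mismatched}}\pi_i.$$
So the sampled group is mismatched with probability at least $\kappa/6$. The random sign is then right with probability $1/2$. Altogether, with conditional probability at least $\kappa/24$, round $n$ satisfies
$$V(u_n)\le R_*\qquad\text{or}\qquad z^\top Y_nz\ge\mathrm{tr}(Y_nX_n)+3\omega.$$
This holds in all $T$ rounds with probability at least $(\kappa/24)^T=e^{-O_\kappa(Q)}$.

*Repeated failure reveals part of $z$.* If the first alternative ever holds, the phase is successful. Otherwise Fact C.3 and the choice of $T$ give
$$z^\top\bar Yz\ge\max_{X\in\mathcal X}\mathrm{tr}(\bar YX)+2\omega.$$
If $E=U^\perp$, taking $X=0$ gives $\|\Pi_Ez\|^2=\|z\|^2\ge2\omega$.

If $E\ne U^\perp$, let $\mu\in[0,1]$ be the positive part of the $\bar m$-th eigenvalue of the compression. Both $0$ and $(t/\bar m)\Pi_E$ belong to $\mathcal X$, so the maximum is at least $t\mu$. On the other hand, $z^\top\bar Yz\le\|\Pi_Ez\|^2+\mu\|z\|^2$. Since $\|z\|^2\le t+\omega$, we get $\|\Pi_Ez\|^2\ge\omega$.

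In either case, Step 4 makes the phase successful. ∎

To complete the proof of Proposition 3.4, run $(2dK)^{O_\kappa(1)}\log(e/\delta)$ independent trials on the same estimates. Let $u$ be the recorded point of least value, and return $\sigma_{w_0+ru}$ and $V(u)$. Condition (L1) follows from (6), and (L2) follows from Lemma C.4. Rescale $\delta$ to cover the three failure events. ∎

## D Proof of Lemma 3.5

By scaling we may take $\nu=1$, so that $\Phi(\ell)=\log(\frac1K\sum_ie^{\ell_i})$. Then $\ell_i\le\rho+\log K$, and
$$0\le\ell_i'-\ell_i=2\theta\sqrt{\ell_i}+\theta^2\le D:=3\eta_0\rho+2\eta_0\sqrt{\rho\Lambda}.$$
If $\sqrt{\rho\Lambda}\ge\frac18\log\Lambda$, then $D\le(3+16\Lambda/\log\Lambda)\eta_0\rho$, and the bound $\Phi(\ell')\le\rho+D$ suffices.

Otherwise $\rho\le1$, $1+\ell_i\le\Lambda$ and $e^D\le e^3\Lambda^{1/4}$. Let $\lambda\in\Delta_K$ be proportional to $(e^{\ell_i})_i$. The inequality $te^t\le(1+t)(e^t-1)$ gives
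$$\lambda\cdot\ell\le\Lambda(1-e^{-\Phi(\ell)})\le\Lambda\rho.$$
Therefore
$$\Phi(\ell')-\Phi(\ell)=\log\sum_i\lambda_ie^{\ell'_i-\ell_i}\le e^D\big(2\theta\sqrt{\lambda\cdot\ell}+\theta^2\big)\le3e^3\eta_0\Lambda^{3/4}\rho.$$
Since $\Lambda^{3/4}=O(\Lambda/\log\Lambda)$, the lemma follows. ∎

## E Proofs of the Lower Bounds

### E.1 Proof of Theorem 4.1

**Fact E.1 ([HM13, Sections 3–4], building on [ABD+09]).** *Fix $s>0$. A 3-CNF formula with $n$ clauses can be mapped, in time $2^{\sqrt n\,\mathrm{polylog}\,n}$, to a Hermitian operator $0\preceq F\preceq I$ on $\mathbb C^m\otimes\mathbb C^m$. The maximum of $(a\otimes b)^*F(a\otimes b)$ over unit $a,b$ equals $1$ if the formula is satisfiable, and is at most $s$ otherwise.*

Take $s=0.004$. Consider the span of the eigenvectors of $F$ with eigenvalue at least $1/2$. Its projector is at most $2F$. View its elements as complex $m\times m$ matrices, and replace each $X+\mathrm iY$ by $\begin{pmatrix}X&-Y\\Y&X\end{pmatrix}$. This doubles the multiplicity of each singular value. We obtain a real space $\mathcal V$ of matrices with two properties:

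- If the formula is satisfiable, $\mathcal V$ contains a matrix whose nonzero singular values are $1/\sqrt2,1/\sqrt2$.
- Otherwise, $\|A\|_{\rm op}^2\le0.004\|A\|_F^2$ for all $A\in\mathcal V$.

We may assume $\mathcal V\ne\{0\}$. Identify it with $\mathbb R^d$ using the Frobenius inner product.

**The instance.** With probability $1/2$, let $x$ be standard Gaussian in $\mathcal V$ and let $y=2$. Otherwise let $x=\Pi_{\mathcal V}(gg'^\top)$, for independent standard Gaussians $g,g'\in\mathbb R^{2m}$, and let $y=-1$.

The Gaussian half gives the margin condition with $\gamma=1$ and $\zeta=0.07$. For a unit $A\in\mathcal V$ with singular values $s_j$, the variable $g^\top Ag'$ has the law of $\sum_js_jg_jg'_j$. It is symmetric with variance $1$, and
$$\mathbb Ee^{g^\top Ag'/2}=\prod_j(1-s_j^2/4)^{-1/2}\le\sqrt{4/3}.$$
The Gaussian half obeys the same bound. So $\Pr(|\langle A,x\rangle|\ge t)\le2.31e^{-t/2}\le e^{-t/10}$ for $t\ge4$. For $1\le t\le4$, the Gaussian half bounds this probability by $0.66\le e^{-t/10}$. Thus Assumption 1.2 holds with $B=10$.

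**The gap.** By symmetry, the neuron with weights $tA$, where $t\ge0$, has loss
$$\tfrac52+\tfrac12t^2-t\,b(A),\qquad b(A)=\sqrt{2/\pi}-\tfrac12\mathbb E|g^\top Ag'|.$$
For singular values $1/\sqrt2,1/\sqrt2$, the variable $g^\top Ag'$ is Laplace with mean absolute value $1/\sqrt2$. Then $b(A)>0.4443$, so a satisfiable formula gives $\mathrm{OPT}\le2.4013$.

Now suppose $\|A\|_{\rm op}^2\le0.005$. The variable $q=\sum_js_j^2g_j^2$ has mean $1$ and variance at most $0.01$. Since $\sqrt q\ge(3q-q^2)/2$, we get
$$\mathbb E|g^\top Ag'|=\sqrt{2/\pi}\;\mathbb E\sqrt q\ge0.995\sqrt{2/\pi}.$$
So $b(A)\le0.401$, and the loss is at least $2.419$ for every $t\ge0$.

Since $1.005\cdot2.4013+0.001<2.415$, on a satisfiable formula a successful learner outputs $w$ with $\|w\|_{\rm op}^2>0.005\|w\|_F^2$. On an unsatisfiable formula no such $w$ exists. A polynomial-time learner would therefore decide 3-SAT in randomized time $2^{\sqrt n\,\mathrm{polylog}\,n}$. All the gaps are constant, so finite precision suffices. ∎

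### E.2 Proof of Theorem 4.2

Let $k=\lceil8C\rceil$. Inner products and norms of functions are taken under the standard Gaussian measure. The ReLU has positive $L^1$ distance from the polynomials of degree less than $k$. By Hahn–Banach, there is $g:\mathbb R\to[-1,1]$ orthogonal to these polynomials with $b:=\langle g,\sigma\rangle>0$. For unit $v$, put $g_v(x)=g(v\cdot x)$.

The Hermite expansion gives $|\langle g_v,g_{v'}\rangle|\le|v\cdot v'|^k$. Let $v,v'$ be independent and uniform on the sphere. The operator $\mathbb E_v[g_v\otimes g_v]$ has Hilbert–Schmidt norm at most
$$\big(\mathbb E(v\cdot v')^{2k}\big)^{1/2}\le(2k/d)^{k/2}.$$
By Markov's inequality, every fixed square-integrable $\phi$ satisfies
$$\Pr_v\big(|\langle\phi,g_v\rangle|>d^{-C}\|\phi\|\big)=O_C(d^{-2C}).\tag{11}$$

**The instance.** Put $a=\log\log K$ and $M^2=\log K+a$. In group $1$, let $y\in\{\pm M\}$ with $\mathbb E[y\mid x]=Mg_v(x)$. In all other groups, let $y=0$.

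Take $t=a/(Mb)$, which is at most $1$ for large $d$. The neuron with weights $tv$ has loss $\log K-a+t^2/2$ in group $1$, and loss $t^2/2$ elsewhere. Hence, for large $d$,
$$R_*\le\frac{t^2}2+\log(1+e^{-a})\le\frac{a^2}{b^2\log K}.$$

**The oracle.** Fix the algorithm's randomness. Answer its queries as if the label in group $1$ were uniform on $\{\pm M\}$ and independent of $x$. The queries and the output $h$ then do not depend on $v$. We may assume $h$ is square-integrable, since otherwise its risk is infinite.

The error in the answer to a query $q$ on group $1$ is $|\langle\phi,g_v\rangle|$, where $\phi(x)=\frac12(q(x,M)-q(x,-M))$ has norm at most $1$. By (11) and a union bound, with probability $1-o(1)$ over $v$ all answers are valid and $|\langle h,g_v\rangle|\le d^{-C}\|h\|$. In that case
$$L_1(h)\ge M^2-2Md^{-C}\|h\|+\|h\|^2\ge M^2(1-d^{-2C}).$$
Putting all the weight on group $1$ gives $R(h)\ge L_1(h)-\log K\ge a-o(1)$.

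With $c=b^2/2$, the bound in the theorem is at most $a/2+1$, which is smaller for large $d$. Averaging over the algorithm's randomness, there is a $v$ on which it fails with probability $1-o(1)$. ∎
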